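# A short proof, without Korn's inequality, of the DNN/meshfree error estimates for dynamic two-phase interface problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short proof is given for the generalization error estimates of Zhu, Hu and Sun for a deep neural network (DNN) method on dynamic two-phase interface problems. A single calculation covers two-phase Navier–Stokes flow and fluid–structure interaction (FSI) with either a wave-type or a parabolic-like structural equation. The loss functionals, the exponents and the permitted dependence of the constants are unchanged. The convection term is moved to the boundary, where one product-rule identity bounds it in terms of the symmetric gradient. Korn's inequality is therefore not needed: the proof rests on the divergence theorem, the Cauchy–Schwarz inequality and an integrating factor.

## 1. Introduction

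Two fluids in contact, or a fluid and an elastic body, obey different equations that are coupled through velocity and traction conditions on an interface. A meshfree way to solve such a problem is to assign a neural network to each phase and minimize the sampled squares of all residuals. The basic question is then whether a small loss forces a small error.

Mishra and Molinaro [2] answer questions of this kind by combining a stability estimate with a quadrature estimate. De Ryck, Jagtap and Mishra [3] do so for a single incompressible fluid on a torus, allowing several networks joined along artificial interfaces. For physical interfaces, Zhu, Hu and Sun [1, Theorems 4.5, 4.6 and 4.8] obtain the three estimates that we reprove. More recently, Zhai et al. [4] have treated two fluids with a moving interface through the Reynolds transport theorem. Geredeli, Rahman and Verma [5] have treated a linear heat–wave model, which has no convection.

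The difficult term is the convection. Viscosity controls only the symmetric gradient $D(e)$ of the velocity error $e$, whereas $e\cdot(v\cdot\nabla)e$ contains the full gradient. The argument in [1] passes from one to the other by the Korn inequality $\|\nabla e\|_{L^2}^2\le2\|D(e)\|_{L^2}^2$. Since $e$ need not vanish on the boundary, this form is unavailable, as a rigid rotation shows. The step can be repaired with Korn's second inequality,
$$
\|\nabla e\|_{L^2}^2\le C\big(\|D(e)\|_{L^2}^2+\|e\|_{L^2}^2\big),
$$
which is a substantial theorem on Lipschitz domains [6]. The energy estimate is derived in [1] once for each of the three models.

In this work, we make two simplifications. First, the convection term is a divergence, so we only need to control $e$ on the boundary. This is much easier than controlling $\nabla e$ inside: it follows by differentiating $(a\cdot e)^2a$ for a few outward-pointing fields $a$. The argument even works in a geometry where Korn's second inequality is false (Remark 4.5). Second, we describe every phase by its velocity and stress. The coupling then has the same form in all three models and is estimated only once.

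The energy method, and the bounding of each residual's cofactor by a constant, are taken from [1, 2]. Our boundary inequality is a quadratic variant of classical trace arguments. Testing the symmetric gradient along tilted transversal directions goes back to Temam and Strang [7]; see Babadjian [8] for Lipschitz domains, and Peretz and Segev [9] for $L^1$ bounds by the divergence theorem. The use of a transversal vector field is as in Grisvard [10, Section 1.5.1]. Our contribution is to show that this elementary device suffices for all three estimates.

Section 2 states the models and Section 3 the loss functionals. Section 4 contains the whole proof, and Section 5 concludes.

## 2. Model description

### 2.1. Models of interface problems

Let $\Omega_1,\Omega_2\subset\mathbb R^d$, $d=2,3$, be disjoint bounded Lipschitz domains with outward unit normals $n_1,n_2$, and let $\Gamma:=\partial\Omega_1\cap\partial\Omega_2$. The regularity of $\Gamma$ is left implicit in [1]. The Lipschitz condition is the usual setting for the tools used there, and it allows both immersed and back-to-back subdomains. We write $D(y):=\frac12(\nabla y+\nabla y^T)$ and use Euclidean norms for vectors and matrices.

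Phase $i$ occupies $\Omega_i$ for $0\le t\le T$. It has a constant density $\rho_i>0$, a velocity $v_i$ and a symmetric stress $\sigma_i$. A *fluid* phase, with pressure $p_i$ and viscosity $\mu_i>0$, satisfies
$$
\rho_i\big(\partial_tv_i+(v_i\cdot\nabla)v_i\big)-\nabla\cdot\sigma_i=f_i,\qquad \nabla\cdot v_i=0,\qquad \sigma_i=2\mu_iD(v_i)-p_iI. \tag{1}
$$
A *structural* phase, with displacement $u_i$, satisfies
$$
\rho_i\partial_tv_i-\nabla\cdot\sigma_i=f_i,\qquad \partial_tu_i=v_i,\qquad \sigma_i=2\mu_sD(u_i)+\lambda_s(\nabla\cdot u_i)I. \tag{2}
$$
The Lamé constants obey the usual conditions $\mu_s>0$ and $2\mu_s+d\lambda_s>0$, so that
$$
Q(y):=2\mu_s|D(y)|^2+\lambda_s|\nabla\cdot y|^2\ \ge\ \min\{2\mu_s,\,2\mu_s+d\lambda_s\}\,|D(y)|^2. \tag{3}
$$
The phases are coupled, with arbitrary prescribed jumps $g_1,g_2$, by
$$
v_1-v_2=g_1,\qquad \sigma_1n_1+\sigma_2n_2=g_2\qquad\text{on }\Gamma\times[0,T]. \tag{4}
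$$
Each velocity is prescribed on $\partial\Omega_i\setminus\Gamma$ and at $t=0$. The displacement is prescribed at $t=0$.

### 2.2. Examples of interface problems

The three problems of [1] are the following.

- *Two-phase flow.* Both phases are fluids.
- *FSI with a parabolic-like structural equation.* Phase 1 is a fluid, and phase 2 is a structure with the two unknowns $u_2,v_2$.
- *FSI with a wave-type structural equation.* The phases are the same, but $v_2$ is only an abbreviation for $\partial_tu_2$. On $\partial\Omega_2\setminus\Gamma$ one prescribes $u_2$, and hence also $v_2$.

## 3. DNN/meshfree method for the interface problem

Let $V_i,P_i,U_i$ be the trained networks approximating $v_i,p_i,u_i$. In the wave-type case, put $V_2:=\partial_tU_2$. The only property of these functions that we use is the regularity assumed in [1]: on $\overline{\Omega_i}\times[0,T]$,
$$
\begin{aligned}
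&v_i,V_i\in C^2,\quad p_i,P_i\in C^1&&\text{in a fluid},\\
&u_i,U_i\in C^2,\quad v_i,V_i\in C^1&&\text{in a structure}.
\end{aligned} \tag{5}
$$
Define the errors
$$
e_i:=V_i-v_i,\qquad q_i:=P_i-p_i,\qquad z:=U_2-u_2,
$$
and let $S_i$ be the stress of the networks minus the exact stress $\sigma_i$.

Let $m_i$ be the momentum residual, that is, the left side minus the right side of the first equation in (1) or (2), evaluated at the networks. In a structure there is also the residual $r:=\partial_tU_2-V_2$, which vanishes in the wave-type case. By (4), the interface residuals are
$$
k:=e_1-e_2,\qquad \tau:=S_1n_1+S_2n_2.
$$
For the parabolic-like model, [1] uses $k=V_1-V_2-g_1$ in the analysis, but $V_1-\partial_tU_2-g_1$ in the definition of the loss. We allow both choices. In the second, $k:=e_1-e_2-r$.

The least-squares integrands $h_X$ of [1, Section 3.3] are $h_\Gamma:=|k|^2+|\tau|^2$ on $\mathfrak D_\Gamma:=\Gamma\times[0,T]$, together with
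$$
\begin{array}{c|c|c|c}
X&\mathfrak D_X&h_X\text{ in a fluid}&h_X\text{ in a structure}\\ \hline
\mathcal L_i&\Omega_i\times[0,T]&|m_i|^2+|\nabla\cdot V_i|^2&|m_i|^2+Q(r)+|r|^2\\
\mathcal B_i&(\partial\Omega_i\setminus\Gamma)\times[0,T]&|e_i|^2&|e_i|^2\ \ (+\,|z|^2\text{ if wave-type})\\
\mathcal I_i&\Omega_i\times\{0\}&\rho_i|e_i|^2&\rho_i|e_i|^2+Q(z)+|z|^2
\end{array}
$$
The last two rows can be computed from the boundary and initial data.

The discrete loss $\mathcal F_X$ is a weighted sum of the values of $h_X$ at $M_X$ sampling points of $\mathfrak D_X$. The weights in [1] are $1/M_X$. Any other positive weights, such as $|\mathfrak D_X|/M_X$, are equally admissible below.

## 4. Error analysis

Throughout, $C$, $C_1$ and $C_2$ depend only on $d$, the subdomains, the material coefficients and the norms of the functions in (5). This is the dependence allowed in [1].

### 4.1. Abstract framework

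We keep the quadrature hypothesis of [1, Assumption 4.2].

**Assumption 4.1.** For each $X$ there are $C^X_{quad}$ and $\alpha_X>0$ such that
$$
\Big|\int_{\mathfrak D_X}h_X-\mathcal F_X\Big|\le C^X_{quad}M_X^{-\alpha_X}.
$$

In [1, Theorem 4.8] this is imposed separately on the two structural equations. In that case, the quadrature term for $\mathcal L_2$ stands for the sum of the two terms.

**Remark 4.2.** The abstract estimate [1, Theorem 4.3] *assumes* that the squared error is at most $C_{pde}\sum_X(\int_{\mathfrak D_X} h_X)^{\beta_X}$, where $0<\beta_X\le1$ and $h_X$ are the squared residuals of a general interface problem. Its conclusion follows at once from the subadditivity of $s\mapsto s^{\beta_X}$:
$$
\Big(\int_{\mathfrak D_X} h_X\Big)^{\beta_X}\le\mathcal F_X^{\beta_X}+(C^X_{quad})^{\beta_X}M_X^{-\alpha_X\beta_X}.
$$
The work lies in the three concrete estimates, for which stability must be proved.

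We collect the training and quadrature errors in
$$
\mathcal A_0:=\sum_{X\in\{\mathcal I_1,\mathcal I_2\}}\big(\mathcal F_X+C^X_{quad}M_X^{-\alpha_X}\big),\qquad
\mathcal A_1:=\sum_{X\in\{\mathcal L_1,\mathcal L_2,\mathcal B_1,\mathcal B_2,\Gamma\}}\big(\mathcal F_X+C^X_{quad}M_X^{-\alpha_X}\big).
$$
Put $\eta_i:=\rho_i|e_i|^2$ in a fluid and $\eta_i:=\rho_i|e_i|^2+Q(z)$ in a structure. At time $t$, the error and the residuals are measured by
$$
E(t):=\sum_{i=1}^2\int_{\Omega_i}\eta_i,\qquad
\ell(t):=\Big[\sum_{i=1}^2\Big(\int_{\Omega_i}h_{\mathcal L_i}+\int_{\partial\Omega_i\setminus\Gamma}h_{\mathcal B_i}\Big)+\int_\Gamma h_\Gamma\Big]^{1/2}.
$$
Assumption 4.1 gives
$$
E(0)\le\mathcal A_0,\qquad \int_0^T\ell(t)^2\,dt\le\mathcal A_1. \tag{6}
$$

The following lemma takes the place of Korn's inequality.

**Lemma 4.3.** *For every bounded Lipschitz domain $G\subset\mathbb R^d$ there is a constant $K_G$ such that*
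$$
\int_{\partial G}|y|^2\le K_G\int_G|y|\big(|y|+|D(y)|\big)\qquad\text{for all }y\in C^1(\overline G;\mathbb R^d).
$$

*Proof.* There is a smooth field $w$ with $w\cdot n\ge2$ almost everywhere on $\partial G$. Indeed, where $G$ lies below a Lipschitz graph, a large multiple of the vertical vector will do, and a partition of unity joins these vectors.

Let $\xi_1,\dots,\xi_d$ be the coordinate vectors, and let $a$ run over the $2d$ fields $w\pm\xi_j$. Then $a\cdot n\ge1$ and $\sum_a(a\cdot y)^2=2d(w\cdot y)^2+2|y|^2\ge|y|^2$. Hence
$$
\int_{\partial G}|y|^2\le\sum_a\int_{\partial G}(a\cdot y)^2\,a\cdot n=\sum_a\int_G\nabla\cdot\big((a\cdot y)^2a\big).
$$
Since $a\cdot(\nabla y)a=a\cdot D(y)a$, the product rule gives
$$
\nabla\cdot\big((a\cdot y)^2a\big)=2(a\cdot y)\big(a\cdot D(y)a+y\cdot(a\cdot\nabla)a\big)+(a\cdot y)^2\,\nabla\cdot a .
$$
The fields $a$ and their derivatives are bounded on $\overline G$, and the lemma follows. $\square$

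### 4.2. Error analysis of the DNN method for the interface problems

In each phase, we multiply the momentum equation for the error by $2e_i$. By the symmetry of $S_i$,
$$
e_i\cdot(\nabla\cdot S_i)=\nabla\cdot(S_ie_i)-S_i:D(e_i).
$$
The index $i$ is omitted while we work within one phase.

#### 4.2.1. A fluid phase

Subtracting (1) from the equations for the networks gives
$$
\rho\big(\partial_te+(v\cdot\nabla)e+(e\cdot\nabla)V\big)-\nabla\cdot S=m,\qquad S:D(e)=2\mu|D(e)|^2-q\,\nabla\cdot V.
$$
Because $\nabla\cdot v=0$, we have $2e\cdot(v\cdot\nabla)e=\nabla\cdot(|e|^2v)$. Therefore
$$
\partial_t\eta=2\nabla\cdot(Se)+2m\cdot e+2q\,\nabla\cdot V+N, \tag{7}
$$
where
$$
N:=-\nabla\cdot(\rho|e|^2v)-4\mu|D(e)|^2-2\rho\,e\cdot D(V)e.
$$
Set $b:=K_{\Omega_i}\|v\|_\infty$. By the divergence theorem and Lemma 4.3, the integral of the first term of $N$ is at most $\rho b\int_{\Omega_i}|e|(|e|+|D(e)|)$. Completing the square gives $\rho b|e||D(e)|-4\mu|D(e)|^2\le\rho^2b^2|e|^2/(16\mu)$. Hence
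$$
\int_{\Omega_i}N\le\Big(b+\frac{\rho b^2}{16\mu}+2\|D(V)\|_\infty\Big)\int_{\Omega_i}\eta\le C_2\int_{\Omega_i}\eta, \tag{8}
$$
where $C_2>0$ is chosen to bound the bracket in every fluid phase.

#### 4.2.2. A structural phase

Subtracting (2) gives $\rho\,\partial_te-\nabla\cdot S=m$ and $\partial_tz=e+r$. Since $\partial_tQ(z)=2S:D(\partial_tz)=2S:D(e)+2S:D(r)$, we obtain
$$
\partial_t\eta=2\nabla\cdot(Se)+2m\cdot e+2S:D(r). \tag{9}
$$
The wave-type model is the case $r=0$.

#### 4.2.3. The coupled problem

Integrate (7) or (9) over $\Omega_i$ and add the two phases. The fields $e_i,q_i,S_i$ are bounded by $C$. The residuals $m_i$, $\nabla\cdot V_i$ (in a fluid) and $D(r)$ have $L^2$ norms at most $C\ell$, the last by (3). Thus (8) and the Cauchy–Schwarz inequality give
$$
E'\le C_2E+C\ell+2\sum_{i=1}^2\int_{\partial\Omega_i}e_i\cdot S_in_i .
$$
On $\partial\Omega_i\setminus\Gamma$ we have $|e_i|^2\le h_{\mathcal B_i}$, so this part of the boundary contributes at most $C\ell$. On $\Gamma$,
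$$
e_1\cdot S_1n_1+e_2\cdot S_2n_2=(e_1-e_2)\cdot S_1n_1+e_2\cdot\tau .
$$
If $k=e_1-e_2$, this also contributes at most $C\ell$. The same is true if $k=e_1-e_2-r$, since Lemma 4.3 on $\Omega_2$ gives $\|r\|_{L^2(\Gamma)}\le C\ell$. In all cases, therefore,
$$
E'(t)\le C_2E(t)+C\ell(t). \tag{10}
$$
This yields the three estimates at once.

**Theorem 4.4.** *Consider any of the three problems of Section 2.2. Let the classical solution and its DNN approximation have the regularity (5), and let Assumption 4.1 hold. Then*
$$
\int_0^TE(t)\,dt\le C_1T\big(1+C_2T\mathrm e^{C_2T}\big)\mathcal A_0+C_1T^{3/2}\big(1+C_2T\mathrm e^{C_2T}\big)\mathcal A_1^{1/2}. \tag{11}
$$
*The positive constants $C_1,C_2$ depend only on $d$, the subdomains, the material coefficients and the norms of the functions in (5). For two-phase flow, (11) also holds with $\sum_i\int_{\Omega_i}|e_i|^2$ in place of $E$.*

*Proof.* Multiply (10) by $\mathrm e^{-C_2t}$ and integrate. By (6) and the Cauchy–Schwarz inequality, for $0\le t\le T$,
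$$
E(t)\le \mathrm e^{C_2T}\Big(E(0)+C\int_0^T\ell\Big)\le \mathrm e^{C_2T}\big(\mathcal A_0+CT^{1/2}\mathcal A_1^{1/2}\big).
$$
Integrating over $[0,T]$ and using $\mathrm e^x\le1+x\mathrm e^x$ gives (11) with $C_1=\max\{1,C\}$. For the last assertion, multiply $C_1$ by $\max\{1,\rho_1^{-1},\rho_2^{-1}\}$. $\square$

For two-phase flow, the last assertion is [1, Theorem 4.5]. For FSI,
$$
E=\int_{\Omega_1}\rho_1|e_1|^2+\int_{\Omega_2}\Big(\rho_2|e_2|^2+2\mu_s|D(z)|^2+\lambda_s|\nabla\cdot z|^2\Big).
$$
Hence (11) is [1, Theorem 4.6] in the wave-type case, where $e_2=\partial_tz$, and it is [1, Theorem 4.8] in the parabolic-like case.

**Remark 4.5.** The proof still works in a geometry where Korn's second inequality fails. Let $\Omega_2$ be the unit disc centred at $(0,1)$, and let $\Omega_1:=\big((-2,2)\times(0,3)\big)\setminus\overline{\Omega_2}$. The disc touches the wall, so $\Omega_1$ has two cusps at the origin.

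The divergence theorem remains valid in $\Omega_1$, and $w:=-2(x_1,x_2-1)$ satisfies $w\cdot n_1=2$ on $\Gamma$. The proof of Lemma 4.3 then gives the same inequality on $\Omega_1$ with the extra term $C\int_{\partial\Omega_1\setminus\Gamma}|y|^2$. For $y=e_1$ this term is at most $C\ell$, because $e_1$ is bounded and equals the boundary residual there. Thus (10) and Theorem 4.4 still hold.

The failure of Korn's second inequality at such cusps is well known; see [11]. To check it here, take $0\ne\psi\in C_c^\infty(1,2)$ and $\varphi(s):=\psi(s/\delta)$ with $\delta$ small. Set $y:=(-x_2\varphi'(x_1),\varphi(x_1))$ below the disc and $y:=0$ elsewhere in $\Omega_1$. Then $x_2=O(\delta^2)$ on the support of $y$, and $|D(y)|=x_2|\varphi''|$. Hence $\int_{\Omega_1}(|y|^2+|D(y)|^2)=O(\delta^3)$, while $\int_{\Omega_1}|\nabla y|^2\ge c\delta$ for some $c>0$.

## 5. Conclusions

The three generalization error estimates of [1] follow from the single differential inequality (10). Apart from the residuals, the only term that needs an argument is the convective flux through the boundary, and Lemma 4.3 controls it by the product rule and the divergence theorem. As in [1], the interface is stationary, the quadrature bound is a hypothesis, and the constants depend on norms of the trained networks.

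## References

[1] X. Zhu, X. Hu and P. Sun, A deep neural network/meshfree method for solving dynamic two-phase interface problems, arXiv:2207.10725. All statement numbers and comments above refer to the version of July 2022.

[2] S. Mishra and R. Molinaro, Estimates on the generalization error of physics-informed neural networks for approximating PDEs, *IMA J. Numer. Anal.* 43 (2023), 1–43.

[3] T. De Ryck, A. D. Jagtap and S. Mishra, Error estimates for physics-informed neural networks approximating the Navier–Stokes equations, arXiv:2203.09346.

[4] Q. Zhai, P. Sun, X. Xie, X. Zhu and C.-S. Zhang, Physics-informed neural networks for solving two-phase flow problems with moving interfaces, arXiv:2604.00948.

[5] P. G. Geredeli, M. M. Rahman and D. Verma, Error estimates in physics-informed neural networks to heat-wave fluid-structure interactive system, arXiv:2610.03575.

[6] J. A. Nitsche, On Korn's second inequality, *RAIRO Anal. Numér.* 15 (1981), 237–248.

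[7] R. Temam and G. Strang, Functions of bounded deformation, *Arch. Rational Mech. Anal.* 75 (1980), 7–21.

[8] J.-F. Babadjian, Traces of functions of bounded deformation, arXiv:1308.5497.

[9] R. Peretz and R. Segev, Bounds on the trace mappings of LD-fields, arXiv:math/0505006.

[10] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[11] G. Acosta, R. G. Durán and F. López García, Korn inequality and divergence operator: counterexamples and optimality of weighted estimates, *Proc. Amer. Math. Soc.* 141 (2013), 217–232.
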